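# A Simple Polynomial Pivot Rule for the Primal Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof that the primal network simplex algorithm for the minimum-cost circulation problem has a strongly polynomial pivot rule. On a network with $n$ vertices and $m$ arcs, from any feasible basis, the rule makes $O(nmL)$ pivots and takes $O(n^2mL)$ time. Here $L=\min\{\log(nC),\,m\log n\}$ if the costs are integers of magnitude at most $C$, and $L=m\log n$ for arbitrary real costs. Every pivot is on a negative cycle, degeneracy is allowed, and ties for the leaving arc may be broken arbitrarily. These bounds imply Tarjan's $n^{(\log n)/2+O(1)}$ bounds and equal those of Orlin's premultiplier algorithm. The proof rests on one lemma, which also reduces Tarjan's bound on the number of pivots needed to block a cycle from $n^{(\log n)/2}$ to $n$.

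## 1. Introduction

The primal network simplex algorithm is a standard method for computing minimum-cost circulations, but with natural pivot rules it can take exponentially many steps [14]. Tardos [10] showed that the problem itself can be solved in strongly polynomial time. Goldberg and Tarjan [3] obtained such a bound by canceling cycles of minimum mean cost. Their cycles need not be basic, however, so their steps are not pivots.

Tarjan [12] proposed to *block* each minimum mean cycle by a sequence of pivots. Using a recursive family of contracted graphs, he showed that $n^{(\log n)/2}$ pivots suffice per cycle. His main result (Theorem 4.11 of the report) is a rule with

$$O(n^{(\log n)/2+1}\,mL)\ \text{ pivots and }\ O(n^{(\log n)/2+1}\,m^2L)\ \text{ time}. \tag{1}$$

He also obtained polynomial bounds for planar graphs, and for general graphs if pivots may increase the cost. Goldfarb and Hao [5] obtained results of the latter kind as well.

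Orlin [8] found the first polynomial rule with no cost-increasing pivots. It makes $O(nmL)$ pivots in $O(n^2mL)$ time, and its analysis is the simplest earlier proof of (1) that we know. It maintains special prices, called premultipliers, which must obey sign conditions relative to a moving root of the tree. Within each scaling phase these prices are updated between pivots, on a set of eligible vertices. The pivots are then charged to price changes, and the price changes are bounded by comparing two flows, with degeneracy removed by perturbation.

In this paper we show that none of this is needed. We hold the prices fixed during an iteration and always pivot on an arc leaving the unmarked vertex of *least tree potential*. A three-case induction shows that no arc then enters the tree twice. There are no premultipliers, contractions, or perturbations, and the counting arguments never look at a flow value. We obtain Orlin's bounds (Theorem 4.4). We also prove (1), with polynomial bounds, for Tarjan's own scheme of minimum mean cycle blocking (Theorem 5.2).

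Much of the framework is borrowed. The outer loop is the cancel-and-tighten method of Goldberg and Tarjan [3]. Our strongly polynomial count is a variant, for prices, of the arc-fixing argument of [3, 10]. Pseudo-residual arcs, blocking, and the marking of vertices come from [12]. Keeping entered arcs directed toward a root is an idea of both [8] and [12, Section 5]. Goldfarb and Hao [4] use a smallest-label choice, with distance labels, for maximum flow. Ahuja, Orlin, Sharma, and Sokkalingam [1] use a negative cycle to guide pivots and bound the number of consecutive *degenerate* pivots by $O(n)$; see [7, 9] for related work on other linear programs. What we believe to be new is the least-potential choice and its analysis, Lemma 4.3.

Sections 2 and 3 fix terminology and describe the simplex algorithm. Section 4 contains the rule and its complete analysis. Section 5 treats cycle blocking, and Section 6 closes with remarks.

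## 2. Terminology

We use the model of [12]. The graph $G=(V,E)$ is connected and directed, with $n\ge2$ vertices, $m$ arcs, and no loops or parallel arcs. It contains the reversal $(w,v)$ of each of its arcs $(v,w)$, and the two form an *edge* $\{v,w\}$. In particular $m\ge n$. Arcs have real capacities $u$ and real costs $c$, with $c(w,v)=-c(v,w)$. If the costs are integers, $C\ge1$ bounds their magnitudes; otherwise $C=\infty$. We put $L=\min\{\log(nC),\,m\log n\}$. Time bounds count arithmetic operations at unit cost.

A *circulation* is a function $f\le u$ on the arcs such that $f(w,v)=-f(v,w)$ on every edge and $\sum_w f(v,w)=0$ at every vertex $v$. Its cost is $\frac12\sum_{a\in E}c(a)f(a)$. An arc $a$ is *residual* if $f(a)<u(a)$, and *saturated* otherwise. Paths and cycles are directed and simple. The two arcs of an edge count as a cycle, of cost zero. The *mean* of a cycle is the average cost of its arcs.

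Given *prices* $p:V\to\mathbb R$, the *reduced cost* of $(v,w)$ is
$$c_p(v,w)=c(v,w)+p(v)-p(w).$$
Reduced costs are antisymmetric, and their sum around a cycle is the cost of the cycle.

We use three classical facts without proof.

- A circulation has minimum cost if no cycle of residual arcs has negative cost [2].
- In a strongly connected graph, a cycle of minimum mean can be found in $O(nm)$ time [6].
- In a graph with no negative cycle, the Bellman-Ford algorithm finds shortest paths from one source in $O(nm)$ time [11].

## 3. The Primal Network Simplex Algorithm

A (feasible) *basis* is a circulation $f$ together with a spanning tree $T$ containing every edge whose two arcs are both residual. We assume that a starting basis is given. Both arcs of an edge of $T$ are *tree arcs*.

The *basic cycle* of a nontree arc $(v,w)$ consists of $(v,w)$ and the tree path from $w$ to $v$. The arc is *pivotable* if it is residual and its basic cycle has negative cost. A *pivot on* such an arc sends as much flow as possible, perhaps none, around the basic cycle. It then chooses any saturated arc $(x,y)$ of the cycle and replaces $T$ by $T+\{v,w\}-\{x,y\}$. We say that $(v,w)$ *enters*, and we call $(x,y)$ the *leaving arc*. The two may coincide. A pivot takes $O(n)$ time. The algorithm pivots until no arc is pivotable.

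An arc is *pseudo-residual* if it is residual or a tree arc. If no cycle of pseudo-residual arcs is negative, then no arc is pivotable and $f$ has minimum cost. The following is all we need to know about the way pivots change flows.

**Lemma 3.1.** *After a pivot on $(v,w)$, the leaving arc is not pseudo-residual. No arc except $(w,v)$ can become pseudo-residual through the pivot.*

*Proof.* The leaving arc ends up saturated and outside the tree. The pivot affects only the edges of the basic cycle, and all their arcs except possibly $(w,v)$ were pseudo-residual already. □

## 4. A Polynomial-Time Pivot Rule

From now on, a *minimum mean cycle* is one whose mean is least among all cycles of pseudo-residual arcs. Because of $T$, these arcs form a strongly connected graph and the least mean is at most zero. An arc is *admissible* if it is pseudo-residual and has negative reduced cost.

The algorithm starts with $p=0$ and alternates two steps.

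**Step 1 (reprice).** Let $-\varepsilon$ be the mean of a minimum mean cycle. If $\varepsilon=0$, stop. Otherwise give each pseudo-residual arc $a$ the length $c_p(a)+\varepsilon$. Let $h(v)$ be the least length of a pseudo-residual path ending at $v$, the empty path included. Replace $p$ by $p+h$.

**Step 2 (pivot).** Make a sequence of pivots on admissible arcs, at the end of which some minimum mean cycle contains an inadmissible arc.

No cycle has negative length in Step 1, so the step takes $O(nm)$ time. The inequalities $h(w)\le h(v)+c_p(v,w)+\varepsilon$ show that the new prices satisfy

$$c_p(a)\ge-\varepsilon\quad\text{for every pseudo-residual arc }a. \tag{2}$$

By Lemma 3.1, any arc that becomes pseudo-residual in Step 2 has positive reduced cost. Hence Step 2 preserves (2) and creates no admissible arc.

We first count the iterations, and afterwards show how to carry out Step 2. Let $\varepsilon_i$ and $p_i$ be the values computed by the $i$th execution of Step 1.

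**Lemma 4.1.** *If $\varepsilon_{i+1}>0$, then $\varepsilon_{i+1}\le(1-1/n)\,\varepsilon_i$, and for every vertex $v$,*
$$0\le p_i(v)-p_{i+1}(v)\le(n-1)(\varepsilon_i-\varepsilon_{i+1}).$$

*Proof.* After the $i$th execution of Step 2, some minimum mean cycle has an arc of nonnegative reduced cost. The cycle has at most $n$ arcs, and all of them satisfy (2). This gives the first claim. In the next execution of Step 1, every arc has length at least $-(\varepsilon_i-\varepsilon_{i+1})$ by (2). A path has at most $n-1$ arcs, which gives the second claim. □

**Lemma 4.2.** *Step 2 is executed $O(nL)$ times.*

*Proof.* Suppose that $\varepsilon_k>0$. By Lemma 4.1, $\varepsilon_j\le e^{-(j-i)/n}\varepsilon_i$ for $i\le j\le k$. If the costs are integers, then $\varepsilon_1\le C$ and $\varepsilon_k\ge1/n$, so $k\le1+n\ln(nC)$.

For arbitrary costs, we measure every iteration against the prices $p_k$. Summing the price bounds of Lemma 4.1 gives $0\le p_i-p_k\le(n-1)\varepsilon_i$ for $i\le k$. Thus $c_{p_i}$ and $c_{p_k}$ differ by at most $(n-1)\varepsilon_i$ on every arc. The cycle of mean $-\varepsilon_i$ found in iteration $i$ has an arc $a_i$ with $c_{p_k}(a_i)\le-\varepsilon_i$. Also $c_{p_i}(a_i)\ge-\varepsilon_i$ by (2). Therefore
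$$\varepsilon_i\le -c_{p_k}(a_i)\le n\,\varepsilon_i .$$
If $a_i=a_j$ with $i<j$, then $\varepsilon_i\le n\varepsilon_j$, and so $j-i\le n\ln n$. Each arc therefore occurs at most $1+n\ln n$ times among $a_1,\dots,a_k$. Hence $k\le m(1+n\ln n)$. □

We turn to Step 2. Fix the prices $p$ and any root vertex. The *potential* $q(x)$ of a vertex $x$ is the reduced cost of the path from the root to $x$ in the current tree. By antisymmetry, the tree path from $x$ to $y$ has reduced cost $q(y)-q(x)$. The following procedure takes a set $A$ of admissible arcs.

**Block($A$).** Unmark all vertices. Then repeat the following until all vertices are marked:

> Choose an unmarked vertex $v$ of least potential. If $A$ contains a pseudo-residual arc $(v,w)$ with $w$ unmarked, pivot on it. Otherwise mark $v$.

The idea is that an arc that has entered keeps pointing toward $v$ until its head is marked. Until then pivot cycles cross it only forward, so it can be removed from the tree only by being saturated.

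**Lemma 4.3.** *Every arc selected by Block($A$) is pivotable, and no arc enters twice. The procedure ends with no cycle of pseudo-residual arcs contained in $A$. It takes $O(n(n+|A|))$ time.*

*Proof.* The choice of $v$ means that

$$\text{every tree path from $v$ to an unmarked vertex has nonnegative reduced cost.} \tag{3}$$

The selected arc $(v,w)$ has negative reduced cost, so by (3) it is not a tree arc, and hence it is residual. Also by (3), the tree path from $w$ to $v$ has nonpositive reduced cost. Thus $(v,w)$ is pivotable.

The reversal of an arc of $A$ has positive reduced cost, so it never enters. By Lemma 3.1, an arc of $A$ that ceases to be pseudo-residual never becomes so again.

Call a tree arc $(a,b)$ *fresh* if it has entered during the procedure and $b$ is unmarked. We claim the following invariant.

> (∗) Every tree path that starts at an unmarked vertex and ends with a fresh arc has negative reduced cost.

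Whenever (∗) holds, we also have

$$\text{no tree path starting at $v$ contains a fresh arc,} \tag{4}$$

since the part of the path up to and including that arc would contradict either (∗) or (3).

Initially no arc is fresh. Marking a vertex preserves (∗), as does a pivot that leaves $T$ unchanged. Consider any other pivot, on $(v,w)$. The only arc that it makes fresh is $(v,w)$. Let $P$ be a path in the new tree that starts at an unmarked vertex and ends with a fresh arc. Any part of $P$ that avoids the edge $\{v,w\}$ is a path in the old tree. There are three cases.

1. *$P$ avoids $\{v,w\}$.* Then $P$ is negative by (∗) for the old tree.
2. *$P$ contains $(v,w)$.* The part before this arc is nonpositive by (3). The arc itself is negative. The part after it starts at the unmarked vertex $w$, so it is either empty or negative by (∗) for the old tree. Hence $P$ is negative.
3. *$P$ contains $(w,v)$.* This arc is not fresh, so the part after it is an old tree path from $v$ ending with a fresh arc. This is impossible by (4).

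Thus (∗) and (4) hold throughout.

Suppose that $(a,b)$ has entered. To enter again, it must first become a nontree arc while $b$ is still unmarked. This requires a pivot, on some arc $(v,w)$, whose leaving arc is $(a,b)$ or $(b,a)$. If the leaving arc were $(b,a)$, then the fresh arc $(a,b)$ would lie on the tree path from $v$ to $w$, contrary to (4). So the leaving arc is $(a,b)$, which then ceases for good to be pseudo-residual. Hence no arc enters twice.

There are therefore at most $|A|$ pivots and $n$ markings. Each takes $O(n)$ time, including the recomputation of all potentials and a scan of the arcs leaving $v$.

Finally, suppose that a cycle in $A$ is pseudo-residual at the end. Then it was so throughout. But then the first of its vertices to be marked had a pseudo-residual arc in $A$ leading to an unmarked vertex, and would not have been marked. □

Our pivot rule performs Step 2 by calling Block on the set of all admissible arcs.

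**Theorem 4.4.** *From any basis, with arbitrary real costs and capacities and any choice of leaving arcs, the primal network simplex algorithm with this rule terminates with a minimum-cost circulation after $O(nmL)$ pivots and $O(n^2mL)$ time.*

*Proof.* The pivots create no admissible arc. So by Lemma 4.3, every pseudo-residual cycle contains an inadmissible arc after the call, as Step 2 requires. An iteration makes at most $m$ pivots and takes $O(nm)$ time, and Lemma 4.2 bounds the number of iterations. When the algorithm stops, no pseudo-residual cycle is negative. □

In particular, the bounds (1) hold.

## 5. Blocking Minimum Mean Cycles

Tarjan's scheme works on one cycle at a time. To *block* a pseudo-residual cycle $\Gamma$ is to pivot on arcs of $\Gamma$ until one of its arcs is no longer pseudo-residual. The scheme blocks a minimum mean cycle as long as its mean is negative. The lemmas above apply to this scheme as well.

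**Theorem 5.1.** *A negative pseudo-residual cycle $\Gamma$ with $l$ arcs can be blocked in at most $l$ pivots and $O(n^2)$ time, whatever leaving arcs are chosen.*

*Proof.* Let $\mu<0$ be the mean of $\Gamma$. Starting from any of its vertices, assign prices around $\Gamma$ by the rule $p(w)=p(v)+c(v,w)-\mu$. This is consistent because $\Gamma$ has cost $l\mu$. Give all other vertices price zero. Every arc of $\Gamma$ now has reduced cost $\mu$. Run Block($\Gamma$), stopping as soon as $\Gamma$ is blocked, and apply Lemma 4.3. □

No vertex of $\Gamma$ is marked before $\Gamma$ is blocked. So the marks can be dropped here, and the rule is simply this: *find the vertex of $\Gamma$ of least potential, and pivot on the arc of $\Gamma$ that leaves it.*

**Theorem 5.2.** *From any basis and with any choice of leaving arcs, minimum mean cycle blocking by the method of Theorem 5.1 terminates after $O(n^2mL)$ pivots and $O(n^2m^2L)$ time.*

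*Proof.* We divide the blockings into groups, each of which is an execution of Step 2. At the start of a group we perform Step 1, for the purpose of analysis only. In this proof, admissibility refers to the resulting prices.

The next cycle chosen has mean $-\varepsilon$, so by (2) all its arcs are admissible. We continue the group as long as the chosen minimum mean cycle consists of admissible arcs. Every pivot in the group is then on an admissible arc. Each blocking destroys an admissible arc and creates none, so the group ends after at most $m$ blockings. At that point some minimum mean cycle contains an inadmissible arc. (If the scheme has stopped, any cycle of mean zero will do.)

By Lemma 4.2 there are $O(nL)$ groups, and hence $O(nmL)$ blockings. Each takes at most $n$ pivots and $O(nm)$ time, including the time to find the cycle. □

## 6. Remarks

Each of Theorems 4.4 and 5.2 implies (1), and each improves the bounds of [12] for planar graphs. Theorem 4.4 also attains, with no cost-increasing pivots, the $O(nmL)$ pivot bound that [12] proves for the relaxed algorithm that allows them.

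We have used only elementary data structures. With dynamic trees, both the relaxed algorithm [12] and Orlin's algorithm [13] run in $O(nmL\log n)$ time. We do not prove that running time for our rule.

Our rule consults auxiliary prices and minimum mean cycles. It remains natural to ask whether the least-potential choice is useful in practice with cheaper ways of selecting the set $A$. Lemma 4.3 holds for any prices and any set of admissible arcs.

## 7. References

[1] R. K. Ahuja, J. B. Orlin, P. Sharma, and P. T. Sokkalingam, "A network simplex algorithm with $O(n)$ consecutive degenerate pivots," *Oper. Res. Letters* 30 (2002), 141-148.

[2] R. G. Busacker and T. L. Saaty, *Finite Graphs and Networks*, McGraw-Hill, New York, 1965.

[3] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by canceling negative cycles," *J. Assoc. Comput. Mach.* 36 (1989), 873-886.

[4] D. Goldfarb and J. Hao, "A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time," *Math. Prog.* 47 (1990), 353-365.

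[5] D. Goldfarb and J. Hao, "Polynomial-time primal simplex algorithms for the minimum cost network flow problem," *Algorithmica* 8 (1992), 145-160.

[6] R. M. Karp, "A characterization of the minimum cycle mean in a digraph," *Discrete Math.* 23 (1978), 309-311.

[7] K. Kukharenko and L. Sanità, "On the number of degenerate Simplex pivots," *Math. Prog.* 216 (2026), 757-791.

[8] J. B. Orlin, "A polynomial time primal network simplex algorithm for minimum cost flows," *Math. Prog.* 78 (1997), 109-129.

[9] L. Sanità, "Polynomial sequences of Simplex pivots on 0/1-polytopes," arXiv:2611.26830, 2026.

[10] É. Tardos, "A strongly polynomial minimum cost circulation algorithm," *Combinatorica* 5 (1985), 247-255.

[11] R. E. Tarjan, *Data Structures and Network Algorithms*, SIAM, Philadelphia, 1983.

[12] R. E. Tarjan, "Efficiency of the primal network simplex algorithm for the minimum-cost circulation problem," Report CS-TR-187-88, Princeton University, 1988; also *Math. of Oper. Res.* 16 (1991), 272-291.

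[13] R. E. Tarjan, "Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm," *Math. Prog.* 78 (1997), 169-177.

[14] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Math. Prog.* 5 (1973), 255-266.
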